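\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\txi}{\tilde{\xi}}
\newcommand{\tpi}{\tilde{\pi}^*}

\begin{document}

\title{A Direct Verification for Ratio Type Periodic Evaluation\\ under Short-Selling Prohibition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Yan and Yu solved an infinite horizon portfolio problem in a constant coefficient market, in which short sales are forbidden and the agent is rewarded periodically on a ratio of successive wealth levels. We give a short, self-contained proof of their verification theorems, for power utility under their condition on the discount rate and for logarithmic utility. The proof needs no dual control problem, no strong duality theorem and no abstract martingale representation. A tangent line bounds the reward in each period. The payoff attaining the bound is hedged explicitly by a positive multiple of one long-only portfolio, and the bounds are then summed over the periods.
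\end{abstract}

\section{Introduction}

In the tradition of \cite{Mer69}, an investor is judged by consumption or by wealth at a final date. A fund manager is more often judged repeatedly, each time against the level that the fund had reached at the preceding review. \cite{TZ23} modelled this by an S-shaped utility of the difference between current wealth and a benchmark set at that review. By scaling, they reduced the infinite horizon problem to a fixed point of a one-period problem.

\cite{WYY23} replaced the difference by the ratio $X_{T_i}/(X_{T_{i-1}})^{\gamma}$, $\gamma\in(0,1]$, and prohibited short sales in a market with constant coefficients. Their main result, Theorem 3.1, identifies the value function and an optimal portfolio under power utility, provided that the discount rate satisfies Assumption \ref{ass} below. Their Theorem 4.1 covers logarithmic utility for every positive discount rate. The proofs pass through a dual control problem over nonnegative processes. They adapt results of \cite{XS92b} to solve that problem, obtain a portfolio from the martingale representation theorem, and appeal to the strong duality theorem of \cite{XS92a} to show that the portfolio finances the candidate wealth. The extensions to stochastic factor models in \cite{WYY24a,WYY24b} also proceed through dual control problems.

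This paper proves both theorems of \cite{WYY23}, under the same hypotheses, without those tools. The idea is to differentiate the candidate payoff. It is a function of the Brownian increment over one period, and its gradient is a positive multiple of one fixed vector. Its hedge is therefore a positive multiple of one fixed portfolio $\theta$. The short-selling constraint and complementary slackness then have to be checked only for $\theta$, where they are the first order conditions of a quadratic minimization in $\R^n$. This removes the need to optimize over dual processes. One tangent line inequality gives all the upper bounds, including the Merton values that the earlier proof imports. The infinite horizon verification is a telescoping sum for power utility and a termwise comparison for logarithmic utility. Beyond elementary calculus and integration, we use It\^o's formula, the supermartingale property of nonnegative local martingales, the heat equation and the contraction principle on a half-line.

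The ingredients have well-known origins. The adjusted Sharpe ratio and the fund $\theta$ come from \cite{XS92b}; see also \cite{CK92}. \cite{LX15} used the same fund, within an HJB equation, to remove cone constraints from a mean-variance problem. Combining a tangent line with a budget constraint is the martingale method of \cite{KLS87} and \cite{CH89}. Our hedging formula is an elementary case of the formula of \cite{Cl70}, which \cite{OK91} applied to optimal portfolios. The fixed point formulation and the concatenation of one-period solutions follow \cite{TZ23} and \cite{WYY23}. Our contribution is the short proof assembled from these ideas, with both signs of the power treated in full. It relies on constant coefficients and does not address the factor models mentioned above.

Section \ref{sec-model} sets up the problem. Sections \ref{sec-power} and \ref{sec-log} state the results for power and logarithmic utility, and Section \ref{sec-proof} contains the proofs.

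\section{Market Model and Problem Formulation}\label{sec-model}

Let $W$ be an $n$-dimensional Brownian motion with respect to a filtration $(\F_t)_{t\ge0}$ satisfying the usual conditions. The bond price is $B_t=e^{rt}$ with $r\geq0$. The $n$ stocks have a constant drift vector $\mu$ and a constant invertible volatility matrix $\sigma$. Put $\xi:=\sigma^{-1}(\mu-r\mathbf 1)$. If $\pi_t$ is the vector of amounts held in the stocks, wealth evolves by
\[
dX_t=rX_t\,dt+\pi_t^\T\sigma\,(dW_t+\xi\,dt),\qquad X_0=x>0.
\]
We call $\pi$ \emph{feasible} if it is predictable, locally square-integrable and $[0,\infty)^n$-valued, and $X$ stays strictly positive.

Fix $\tau>0$, $\delta>0$ and $\gamma\in(0,1]$, and write $T_i:=i\tau$ and $q:=e^{-\delta\tau}$. For a utility function $U$, the value function is
\begin{equation}\label{problem}
V(x):=\sup_{\pi\in\mathcal U_0(x)}\E\left[\sum_{i=1}^\infty q^i\,U\!\left(\frac{X_{T_i}}{(X_{T_{i-1}})^\gamma}\right)\right].
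\end{equation}
Here the \emph{admissible} set $\mathcal U_0(x)$ consists of the feasible $\pi$ such that
\begin{equation}\label{adm}
\sum_{i=1}^\infty q^i\,\E\left[\left(U\!\left(\frac{X_{T_i}}{(X_{T_{i-1}})^\gamma}\right)\right)_-\right]<\infty,\qquad z_-:=\max\{-z,0\}.
\end{equation}
Condition \eqref{adm} allows the sum and the expectation in \eqref{problem} to be interchanged.

The function $\nu\mapsto\frac12\|\xi+\sigma^{-1}\nu\|^2$ is strictly convex and coercive, so it has a unique minimizer $\tpi$ on $[0,\infty)^n$. Set
\[
\txi:=\xi+\sigma^{-1}\tpi,\qquad \theta:=(\sigma^\T)^{-1}\txi .
\]
The gradient of that function at $\tpi$ is $\theta$, so the first order conditions read
\begin{equation}\label{kkt}
\theta\in[0,\infty)^n,\qquad \theta^\T\tpi=0 .
\end{equation}
In this notation the wealth equation is
\begin{equation}\label{wealth}
dX_t=rX_t\,dt+\pi_t^\T\sigma\,(dW_t+\txi\,dt)-\pi_t^\T\tpi\,dt .
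\end{equation}
Finally, define
\[
\rho_t:=\exp\left(-\txi^\T W_t-\big(r+\tfrac12\|\txi\|^2\big)t\right),\qquad
D_i:=\frac{\rho_{T_i}}{\rho_{T_{i-1}}},\qquad R_i:=\frac{X_{T_i}}{X_{T_{i-1}}}.
\]
The process $\rho$ is the one denoted by $Z^{\tpi}/B$ in \cite{WYY23}. Each $D_i$ is independent of $\F_{T_{i-1}}$ and has the same law as $D:=D_1$.

\section{Periodic Evaluation under Power Utility}\label{sec-power}

Let $U(x)=x^\alpha/\alpha$ with $\alpha\in(-\infty,0)\cup(0,1)$, and put
\[
\beta:=\alpha(1-\gamma),\qquad \zeta(p):=rp+\frac{p\|\txi\|^2}{2(1-p)},\quad p<1.
\]
The reward at time $T_i$ is then $X_{T_{i-1}}^\beta R_i^\alpha/\alpha$.

\begin{Assumption}\label{ass}
The discount rate satisfies $\delta>\zeta(\beta)\vee0$. Equivalently, $\kappa:=q\,e^{(\zeta(\beta)\vee0)\tau}<1$.
\end{Assumption}

Following \cite{WYY23}, define for $a\ge0$
\[
h_a(x):=\frac{x^\alpha+ax^\beta}{\alpha},\qquad
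H(a):=\alpha\sup_{\pi\in\mathcal U_0(1)}\E[h_a(X_\tau)],\qquad \Psi(a):=qH(a).
\]
The derivative $h_a'(x)=x^{\alpha-1}+a(1-\gamma)x^{\beta-1}$ is a decreasing bijection of $(0,\infty)$; let $I_a$ be its inverse. The relative risk tolerance $k_a(x):=-h_a'(x)/(xh_a''(x))$ lies between $1/(1-\alpha)$ and $1/(1-\beta)$, because $1/k_a(x)$ is a weighted average of $1-\alpha$ and $1-\beta$. Differentiating $h_a'(I_a(z))=z$ gives
\begin{equation}\label{elast}
zI_a'(z)=-k_a(I_a(z))\,I_a(z).
\end{equation}
Thus $\log I_a(z)$ is a Lipschitz function of $\log z$. Every real power of $I_a(yD)$ is therefore bounded by an expression $Ce^{C\|W_\tau\|}$, locally uniformly in $y>0$. This justifies all the integrability and differentiation claims about $I_a(yD)$ below.

By dominated and monotone convergence, $y\mapsto\E[DI_a(yD)]$ is continuous and strictly decreasing from $\infty$ to $0$. Hence there is exactly one $y_a>0$ for which
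\begin{equation}\label{Q}
Q_a:=I_a(y_aD)\quad\text{satisfies}\quad \E[DQ_a]=1 .
\end{equation}
In \cite{WYY23} this multiplier is described through $\ell_{a,y}(\lambda):=\E[\Phi_a(\lambda yD)]$, where $\Phi_a(z):=h_a(I_a(z))-zI_a(z)$. Since $\Phi_a'=-I_a$, we have $\ell_{a,y}'(1)=-y\,\E[DI_a(yD)]$. So $y_a$ is also the unique positive solution of their equation $\ell_{a,y}'(1)+y=0$.

\subsection{Direct Method and Main Results}

The first lemma bounds what can be achieved in one period. It does not use Assumption \ref{ass}.

\begin{lem}\label{lem-tangent}
Let $h$ be concave and differentiable on $(0,\infty)$. Let $Q=f(D)$ for a positive Borel function $f$, and suppose that $h(Q)$ is integrable, $\E[DQ]=1$, and $h'(Q)=yD$ for a constant $y>0$. Then, for every feasible $\pi$ and every $i\geq1$,
\begin{equation}\label{tangent}
\E[h(R_i)\mid\F_{T_{i-1}}]\le\E[h(Q)].
\end{equation}
In particular, \eqref{tangent} holds for $(h,Q)=(h_a,Q_a)$ and for $(h,Q)=(\log,1/D)$, and
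\begin{equation}\label{merton}
\frac1p\,\E[R_i^p\mid\F_{T_{i-1}}]\le\frac1p\,e^{\zeta(p)\tau},\qquad p<1,\ p\ne0 .
\end{equation}
\end{lem}

The second lemma attains the bound for $h_a$ without short sales.

\begin{lem}\label{lem-hedge}
For $a\ge0$ and $t\in[0,\tau]$, put $M_t:=\E[DQ_a\mid\F_t]$ and $N_t:=\E[DQ_ak_a(Q_a)\mid\F_t]$. These are positive continuous functions of $(t,W_t)$, and
\begin{equation}\label{clark}
M_t=1+\int_0^t(N_s-M_s)\,\txi^\T dW_s .
\end{equation}
The portfolio $\pi:=(N/\rho)\,\theta$ is feasible on $[0,\tau]$ for initial wealth $1$. Its wealth is $X=M/\rho$, so that $X_\tau=Q_a$.
\end{lem}

Together, the lemmas solve the one-period problem and yield the fixed point.

\begin{prop}\label{prop-fix}
Under Assumption \ref{ass}, for every $a\ge0$,
\[
H(a)=\E[Q_a^\alpha]+a\,\E[Q_a^\beta]\qquad\text{and}\qquad q\,\E[Q_a^\beta]\le\kappa .
\]
The map $\Psi$ is a $\kappa$-contraction of $[0,\infty)$. It has a unique fixed point $A^*$, and $A^*>0$.
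\end{prop}

We can now state Theorem 3.1 of \cite{WYY23}, supplemented by an explicit formula for the integrand $\eta$.

\begin{thm}[Verification Theorem]\label{thm-power}
Suppose that Assumption \ref{ass} holds. Let $A^*$ be the unique fixed point of $\Psi$, and let $y^*$ be the unique positive solution of $\ell_{A^*,y}'(1)+y=0$. Then
\[
V(x)=\frac1\alpha A^*x^{\alpha(1-\gamma)},\qquad x>0 .
\]
The supremum is attained by a portfolio $\pi^*\in\mathcal U_0(x)$ whose wealth satisfies $X_0^*=x$ and
\[
X^*_{T_i}=X^*_{T_{i-1}}R_i^*,\qquad R_i^*:=I_{A^*}(y^*D_i),\qquad i\ge1 .
\]
For $t\in(T_{i-1},T_i]$,
\begin{align}
X_t^*&=X^*_{T_{i-1}}\frac{\rho_{T_{i-1}}}{\rho_t}\left(1+\int_{T_{i-1}}^t\eta_s^\T dW_s\right),\label{Xrep}\\
\pi_t^*&=X_t^*(\sigma^\T)^{-1}\left[\xi+\sigma^{-1}\tpi+\eta_t\left(1+\int_{T_{i-1}}^t\eta_s^\T dW_s\right)^{-1}\right],\label{pirep}
\end{align}
where $\eta_t:=(N^i_t-M^i_t)\,\txi$, with $M_t^i:=\E[D_iR_i^*\mid\F_t]$ and $N_t^i:=\E[D_iR_i^*k_{A^*}(R_i^*)\mid\F_t]$.
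\end{thm}

\begin{rem}
Formula (3.24) of \cite{WYY23} has the reciprocal of the factor $\rho_{T_{i-1}}/\rho_t$ in \eqref{Xrep}. This is a misprint, as their one-period formula (3.22) shows. For example, when $\txi=0$ one has $\eta=0$, and the optimal wealth is $xe^{rt}$ rather than $xe^{-rt}$.
\end{rem}

\subsection{Quantitative Properties}

The construction also shows that periodic evaluation changes the size of the risky position but never its composition.

\begin{corollary}\label{cor}
Under Assumption \ref{ass}, $\pi_t^*=c_tX_t^*\theta$, where the scalar $c_t$ lies between $1/(1-\alpha)$ and $1/(1-\beta)$. If $\gamma=1$, then $c_t\equiv1/(1-\alpha)$ and $A^*=e^{(\zeta(\alpha)-\delta)\tau}/(1-e^{-\delta\tau})$.
\end{corollary}

\section{Periodic Evaluation under Logarithmic Utility}\label{sec-log}

For $U=\log$, only $\delta>0$ is required. The following is Theorem 4.1 of \cite{WYY23}.

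\begin{thm}[Verification Theorem]\label{thm-log}
For $U=\log$ and every $x>0$,
\[
V(x)=\frac{e^{\delta\tau}-\gamma}{(e^{\delta\tau}-1)^2}\left(r+\frac12\|\txi\|^2\right)\tau+\frac{1-\gamma}{e^{\delta\tau}-1}\log x .
\]
The portfolio $\pi_t^*=X_t^*\theta$, whose wealth is $X_t^*=x/\rho_t$, is optimal.
\end{thm}

\cite{WYY23} observe that this objective can be rewritten in terms of the logarithms of wealth at the evaluation dates. We expand it in the one-period returns instead. One portfolio then maximizes every term of the series separately, and no transversality argument is needed.

\section{Proofs}\label{sec-proof}

\subsection{Proofs in Section \ref{sec-power}}

\begin{proof}[Proof of Lemma \ref{lem-tangent}]
By \eqref{wealth} and It\^o's formula,
\[
d(\rho_tX_t)=\rho_t(\sigma^\T\pi_t-X_t\txi)^\T dW_t-\rho_t\,\pi_t^\T\tpi\,dt .
\]
Since $\pi_t^\T\tpi\ge0$, the process $\rho X$ is a nonnegative local martingale minus an increasing process. Being positive, it is a supermartingale. Thus $\E[D_iR_i\mid\F_{T_{i-1}}]\le1$. By concavity,
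\[
h(R_i)\le h(f(D_i))+yD_i\big(R_i-f(D_i)\big).
\]
The right side is integrable, and its conditional expectation is at most $\E[h(Q)]$. This proves \eqref{tangent}.

For \eqref{merton}, take $h(x)=x^p/p$ and $Q=D^{1/(p-1)}/c$, where the Gaussian moment formula gives
\[
c:=\E[D^{p/(p-1)}]=e^{\zeta(p)\tau/(1-p)}.
\]
Then $\E[DQ]=1$, $h'(Q)=c^{1-p}D$ and $\E[Q^p]=c^{1-p}=e^{\zeta(p)\tau}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-hedge}]
Write $D=G(W_\tau)$ and $Q_a=F(W_\tau)$, where
\[
G(w):=e^{-\txi^\T w-(r+\|\txi\|^2/2)\tau},\qquad F(w):=I_a(y_aG(w)).
\]
We have $\nabla G=-G\txi$, and \eqref{elast} gives $\nabla F=k_a(F)F\txi$. So $\phi:=GF$ satisfies
\[
\nabla\phi=(k_a(F)-1)\,\phi\,\txi .
\]
The functions $\phi$ and $k_a(F)\phi$ are positive, continuous and of at most exponential growth. Their Gaussian averages, which give $M$ and $N$, are therefore positive and continuous on $[0,\tau]\times\R^n$. Moreover, $m(t,w):=\E[\phi(w+W_{\tau-t})]$ is smooth for $t<\tau$, with $\partial_tm+\frac12\Delta m=0$ and $\nabla m(t,w)=\E[\nabla\phi(w+W_{\tau-t})]$. Hence
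\[
M_t=m(t,W_t),\qquad \nabla m(t,W_t)=(N_t-M_t)\,\txi,\qquad m(0,0)=\E[DQ_a]=1 .
\]
It\^o's formula gives \eqref{clark} for $t<\tau$, and continuity extends it to $t=\tau$.

Next,
\begin{equation}\label{growth}
d(1/\rho_t)=(1/\rho_t)\big[r\,dt+\txi^\T(dW_t+\txi\,dt)\big].
\end{equation}
By the product rule, $X:=M/\rho$ satisfies
\[
dX_t=rX_t\,dt+\frac{N_t}{\rho_t}\,\txi^\T(dW_t+\txi\,dt).
\]
For $\pi=(N/\rho)\theta$ we have $\pi^\T\sigma=(N/\rho)\txi^\T$, while \eqref{kkt} gives $\pi\in[0,\infty)^n$ and $\pi^\T\tpi=0$. The last display is thus the wealth equation \eqref{wealth} for $\pi$. Since $X$ is positive and $\pi$ is continuous and adapted, $\pi$ is feasible.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-fix}]
Let $b\ge0$. Replicate $Q_b$ by Lemma \ref{lem-hedge} and hold only the bond after time $\tau$. This strategy is in $\mathcal U_0(1)$: its rewards are positive if $\alpha>0$, and their expectations are bounded in $i$ if $\alpha<0$, because then $r\beta\le0$. Together with Lemma \ref{lem-tangent}, this gives
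\begin{equation}\label{envelope}
\frac1\alpha H(a)=\E[h_a(Q_a)]=\max_{b\ge0}\frac1\alpha\Big(\E[Q_b^\alpha]+a\,\E[Q_b^\beta]\Big).
\end{equation}

We claim that $q\,\E[Q_b^\beta]\le\kappa$. This is trivial for $\beta=0$ and follows from \eqref{merton} for $\beta>0$. Let $\beta<0$, so that $\alpha/\beta\ge1$. Applying Lemma \ref{lem-tangent} to $h_b$ and $\pi\equiv0$ gives
\[
\E[Q_b^\alpha]+b\,\E[Q_b^\beta]\le e^{r\alpha\tau}+be^{r\beta\tau}\le1+b .
\]
If $\E[Q_b^\beta]>1$, then Jensen's inequality would give $\E[Q_b^\alpha]>1$, contradicting this bound. So $q\,\E[Q_b^\beta]\le q\le\kappa$, and the claim holds.

By \eqref{envelope}, $\Psi$ is an upper or a lower envelope of affine functions with slopes in $[0,\kappa]$, so it is $\kappa$-Lipschitz. It maps $[0,\infty)$ into $(0,\infty)$, and the contraction principle completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-power}]
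For a feasible $\pi$, put
\[
u_i:=q^i\,\E[X_{T_i}^\beta]\quad(i\ge0),\qquad v_i:=q^i\,\E[X_{T_{i-1}}^\beta R_i^\alpha]\quad(i\ge1).
\]
Then $u_0=x^\beta$, and the objective in \eqref{problem} equals $\frac1\alpha\sum_{i\ge1}v_i$. Lemma \ref{lem-tangent} and Proposition \ref{prop-fix} give
\[
q\,\E[h_{A^*}(R_i)\mid\F_{T_{i-1}}]\le\frac1\alpha\Psi(A^*)=\frac1\alpha A^* .
\]
Multiply by $q^{i-1}X_{T_{i-1}}^\beta$ and take expectations, which is legitimate because $h_{A^*}$ has constant sign. We obtain
\begin{equation}\label{step}
\frac1\alpha\,(v_i+A^*u_i)\le\frac1\alpha\,A^*u_{i-1}.
\end{equation}

\emph{Upper bound.} Let $\pi\in\mathcal U_0(x)$. The numbers $u_i$ are finite and tend to $0$, for the following reasons.
\begin{itemize}
\item If $\alpha>0$, then $u_i\le\kappa u_{i-1}$, by \eqref{merton} with $p=\beta$ (trivially if $\beta=0$).
\item If $\alpha<0$, then $qe^{\zeta(\alpha)\tau}u_{i-1}\le v_i$, by \eqref{merton} with $p=\alpha$. Condition \eqref{adm} says precisely that $\sum_iv_i<\infty$.
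\end{itemize}
Summing \eqref{step} over $i$ therefore yields $\frac1\alpha\sum_iv_i\le\frac1\alpha A^*x^\beta$.

\emph{Attainment.} Recall that $y^*=y_{A^*}$. On each period $(T_{i-1},T_i]$, apply Lemma \ref{lem-hedge} with $a=A^*$ to the Brownian motion $W_{T_{i-1}+\,\cdot}-W_{T_{i-1}}$, and multiply the portfolio by the current wealth $X^*_{T_{i-1}}$. Since \eqref{wealth} is linear in $(X,\pi)$, this defines recursively a feasible portfolio with returns $R_i^*$. It satisfies
\begin{equation}\label{explicit}
X_t^*=X^*_{T_{i-1}}\frac{\rho_{T_{i-1}}}{\rho_t}M_t^i,\qquad
\pi_t^*=X_t^*\frac{N_t^i}{M_t^i}\,\theta,\qquad
M_t^i=1+\int_{T_{i-1}}^t\eta_s^\T dW_s .
\end{equation}
These are \eqref{Xrep} and \eqref{pirep}, because $\txi+\eta_t/M_t^i=(N^i_t/M^i_t)\,\txi$.

Each $R_i^*$ is independent of $\F_{T_{i-1}}$ and distributed as $Q_{A^*}$. Hence \eqref{step} is an equality for $\pi^*$, and
\[
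u_i=x^\beta\big(q\,\E[Q_{A^*}^\beta]\big)^i\le x^\beta\kappa^i\longrightarrow0 .
\]
It follows that $\sum_iv_i=A^*x^\beta<\infty$. Thus $\pi^*$ satisfies \eqref{adm} and attains the upper bound.
\end{proof}

\begin{rem}
For $\alpha<0$, the remainder $-A^*u_j/\alpha$ left after summing \eqref{step} up to $j$ is positive, so one needs an upper bound on $\E[X_{T_j}^\beta]$. The Merton value, which \cite{WYY23} use at this point, bounds that expectation only from below when $\beta<0$. The proof above obtains the upper bound from \eqref{adm}, with no additional hypothesis.
\end{rem}

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{explicit}, $c_t=N_t^i/M_t^i$, which is a weighted average of values of $k_{A^*}$. If $\gamma=1$, then $k_a\equiv1/(1-\alpha)$, and $Q_a$ is the payoff used for \eqref{merton} with $p=\alpha$. So $H(a)=e^{\zeta(\alpha)\tau}+a$, and solving $A^*=qH(A^*)$ gives the stated value.
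\end{proof}

\subsection{Proofs in Section \ref{sec-log}}

\begin{proof}[Proof of Theorem \ref{thm-log}]
Put $g:=\E[\log(1/D)]=(r+\frac12\|\txi\|^2)\tau$. The reward at time $T_i$ is
\[
L_i=(1-\gamma)\log x+\log R_i+(1-\gamma)\sum_{j=1}^{i-1}\log R_j .
\]
For every feasible portfolio, Lemma \ref{lem-tangent} gives $\E[\log R_j]\le g$, and its proof shows that $\log R_j$ has an integrable positive part. Hence
\begin{equation}\label{logbound}
\E[L_i]\le(1-\gamma)\log x+g\,[1+(1-\gamma)(i-1)].
\end{equation}
By \eqref{growth}, \eqref{kkt} and \eqref{wealth}, $X^*=x/\rho$ is the wealth of the feasible portfolio $X^*\theta$. Its returns are $1/D_j$, so it gives equality in \eqref{logbound} for every $i$. It is admissible because $\E|L_i|=O(i)$. Now multiply \eqref{logbound} by $q^i$ and sum, using
\[
\sum_{i\ge1}q^i=\frac1{e^{\delta\tau}-1},\qquad\sum_{i\ge1}(i-1)q^i=\frac1{(e^{\delta\tau}-1)^2}.
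\]
This gives the stated formula for $V(x)$.
\end{proof}

\end{document}
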